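\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\overline{\mathcal{A}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}

\title[Periodic barrier strategies with transient impact]{Periodic barrier strategies in optimal execution with transient multiplicative price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agent sells shares at discrete random times, pays a cost per share and has a multiplicative impact on the price. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez solved this problem by a barrier strategy for permanent impact, a geometric Brownian price and Poisson times. We prove that the optimal strategy keeps a barrier form when the impact decays. The decay kernel must be $C^2$, non-increasing and log-convex, and satisfy one explicit inequality. This covers exponential decay and the power laws $(1+\rho t)^{-\beta}$, $0<\beta\le1$, with or without a permanent part. The pairs of waiting times and log-returns may have any i.i.d.\ law under which the price grows more slowly than the discount rate. Optimality holds among selling strategies that may leave shares unsold, and the optimal one sells out in finite time if the unaffected price is unbounded along the decision times. The barrier is explicit for permanent impact. The proof rests on a pathwise comparison theorem which needs no Markov or independence assumption.
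\end{abstract}

\maketitle

\section{Introduction}

A large seller who pays a cost per share has a reason to wait for a high price. If the market recovers from her sales, she also has a reason to spread them over time. We ask whether the optimal way of balancing these two motives is still a barrier rule: do nothing while the price is low, and otherwise sell until the price has been pushed down to a critical level.

When the market does not recover, the answer is known. Guo and Zervos \cite{GZ} solved the problem with continuous trading, a geometric Brownian price and a permanent multiplicative impact. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} restricted trading to the arrival times of a Poisson process, and called such strategies \emph{periodic}. Their main result, \cite[Theorem 3.7]{HMP}, gives the value function and a constant barrier, which is optimal or leads to $\varepsilon$-optimal strategies according to the drift of the log-price. The continuous-time model has since been extended to an unobserved drift \cite{DF} and to default risk \cite{HMP2}. In all these works the impact is permanent, and the problem is closely tied to the optimal sale of a single share. For that stopping problem see \cite{DLT,Mo}, and \cite{DW,PY} for Poisson times.

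Observed price impact decays, and is usually modelled by an exponential \cite{OW} or a power-law kernel \cite{BGPW,Ga}. General kernels have been studied mainly for additive impact; see \cite{ASS,AN}. For multiplicative impact the closest work is that of Becherer, Bilarev and Frentrup \cite{BBF,BBF2}, who obtain explicit solutions when the impact is a one-dimensional mean-reverting process and there is no cost per share. In that case the price level factors out of the problem, and the optimal strategy does not depend on it. We know of no earlier proof that a price barrier is optimal when decay and a cost per share are both present. The shares can then no longer be treated separately, and for a power-law kernel the state is infinite dimensional.

Our main result, Theorem \ref{main}, extends \cite[Theorem 3.7]{HMP} to this situation. The kernel may be any function satisfying conditions (G1) and (G2) below. These hold for the constant kernel of \cite{HMP}, for exponential kernels, for power laws with exponent at most one, and for every completely monotone $C^2$ kernel of which at least $12\%$ is permanent. The price may be any exponential L\'evy process whose mean grows more slowly than the discount rate, and the clock any independent renewal process, including equally spaced times. We show that, among selling strategies which may leave shares unsold, there is a unique optimal one and it is a barrier strategy. The barrier depends on the number of shares left and on the recovery still to come from earlier sales. For permanent impact it is an explicit constant $F_*$. For decaying impact, provided that the unaffected price can rise, the barrier for the first sale lies strictly below $F_*$ and increases to $F_*$ as the position shrinks to zero.

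The proof in \cite{HMP} verifies an explicit solution of the HJB equation. No such solution is available to us. We prove instead that lowering the cost, or raising the price level, increases the optimal cumulative sales on every path (Theorem \ref{comparison}). Results of this type are usually derived from supermodularity \cite{To}. We need that property only at the optimum: after the first-order conditions are substituted into the Hessian of the criterion, its negative becomes a Dirichlet form in the cumulative sales, and the classical truncation argument for such forms applies. Some condition on the kernel is necessary, since barrier strategies can fail for a kernel which is merely non-increasing (Proposition \ref{counter}). As in \cite[Theorem 3.7]{HMP}, only sales are allowed. We do not study purchases, we do not obtain a closed form for the barrier when the impact decays, and we do not know whether (G2) can be removed.

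Section \ref{model} describes the model and establishes existence and uniqueness. Section \ref{optimal} contains the comparison theorem, the Bellman equation and the main theorem. The technical proofs are collected in the Appendix.

\section{Market impact model}\label{model}

Let $(\Omega,\F,(\F_k)_{k\ge0},\Prob)$ be a filtered probability space. The decision times form an adapted sequence $0=T_0<T_1<\cdots$ with $T_k\to\infty$, and $\F_k$ is the information available at $T_k$. The adapted sequence $X^0_k\ge0$ gives the price at $T_k$ if the agent places no order from time $0$ on. Given a discount rate $\delta>0$, we put $D_k=\e^{-\delta T_k}$ and $Z_k=D_kX^0_k$, and assume that
\begin{equation}\label{int}
\E\Big[\sup_{k}Z_k\Big]<\infty\qquad\text{and}\qquad Z_k\to0\quad\text{a.s.}
\end{equation}

The agent starts with $y$ shares. A selling strategy is an adapted sequence $\nu=(\nu_k)_{k\ge0}$ of non-negative orders. We write $\xi_k=\nu_0+\dots+\nu_k$, with $\xi_{-1}=0$, and $Y_k=y-\xi_{k-1}$ for the position before the order at $T_k$. Let $\Ab(y)$ be the set of strategies with $\xi_k\le y$ for all $k$, and let $\A(y)$ be the subset of \emph{liquidation strategies}, for which $Y_k\to0$ a.s.

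The impact is described by a kernel $G$, which acts on the log-price as in the propagator models of \cite{BGPW,Ga}. Put $\lambda=G(0)$, $G_{kj}=G(T_k-T_j)$ and
\[
I_{k-}=\sum_{j<k}G_{kj}\nu_j,\qquad I_k=I_{k-}+\lambda\nu_k .
\]
The price before the order at $T_k$ is $X_k=X^0_k\e^{-I_{k-}}$. As in \cite{GZ,HMP}, the order earns $X_k\int_0^{\nu_k}\e^{-\lambda z}\diff z$. Its discounted revenue is therefore
\begin{equation}\label{rev}
R_k=\frac{Z_k}{\lambda}\big(\e^{-I_{k-}}-\e^{-I_k}\big)\in[0,Z_k\nu_k].
\end{equation}
With a cost $C>0$ per share, the criterion and the value are
\[
J(\nu)=\E\sum_{k\ge0}(R_k-CD_k\nu_k),\qquad u=\sup_{\nu\in\Ab(y)}J(\nu).
\]
For all $\nu\in\Ab(y)$ and all $N$,
\begin{equation}\label{tail}
\sum_{k>N}|R_k-CD_k\nu_k|\le y\Big(\sup_{k>N}Z_k+CD_N\Big),
\end{equation}
and the right-hand side tends to $0$ in $L^1$. Consequently $J(\nu^n)\to J(\nu)$ whenever $\nu^n_k\to\nu_k$ in probability for each $k$.

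Except in Proposition \ref{counter}, we assume the following.
\begin{itemize}
\item[(G1)] $G:[0,\infty)\to(0,\infty)$ is $C^2$, non-increasing and log-convex.
\item[(G2)] $|G'(r)|\,\big(G'(s+r)-G'(s)\big)\le G(r)\,G''(s)$ for all $r,s\ge0$.
\end{itemize}

\begin{remark}\label{kernels}
Every positive completely monotone function in $C^2[0,\infty)$ satisfies (G1). The following ones also satisfy (G2).
\begin{enumerate}[(a)]
\item $G(t)=\lambda_0+\lambda_1\e^{-\rho t}$ with $\lambda_0,\lambda_1\ge0$ and $\rho>0$. Here the left-hand side of (G2) equals $\lambda_1\e^{-\rho r}(1-\e^{-\rho r})G''(s)$. The case $\lambda_1=0$ is that of \cite{HMP}.
\item Finite sums $G(t)=\lambda_0+\sum_i\lambda_i(1+\rho_it)^{-\beta_i}$ with $\lambda_i\ge0$, $\rho_i>0$ and $0<\beta_i\le1$.
\item All those with $G(\infty)\ge G(0)/(1+\e^2)$.
\end{enumerate}
In (b) and (c), $G''$ is non-increasing, so $G'(s+r)-G'(s)\le rG''(s)$ and it suffices that $r|G'(r)|\le G(r)$. This is clear in (b). In (c), Bernstein's theorem and the bound $(z-1)\e^{-z}\le\e^{-2}$ give $r|G'(r)|-G(r)\le\e^{-2}(G(0)-G(\infty))-G(\infty)\le0$.
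\end{remark}

\subsection{Regularity of the model}
The next proposition is auxiliary. It will allow us to pass from finite probability spaces to general ones.

\begin{proposition}\label{unique}
The criterion $J$ has an a.s.\ unique maximiser $\nu^*$ in $\Ab(y)$, and every maximising sequence converges to it in probability, coordinate by coordinate. The same holds if the orders are required to vanish after a fixed index $N$.

Let $\nu^{*j}\in\A(y)$ be the strategy which follows $\nu^*$ before $T_j$ and sells all remaining shares at $T_j$. Then $J(\nu^{*j})\to u$. In particular $u=\sup_{\A(y)}J$, and this supremum is attained if and only if $\nu^*\in\A(y)$.
\end{proposition}

We use a sign property of log-convex kernels. It goes back to Kaluza \cite{Ka} for equally spaced times; see \cite{FL} for general meshes. A proof is included in the Appendix.

\begin{lemma}\label{kaluza}
There are $p_{kj},c_{kj}\ge0$, $j<k$, which are continuous functions of $T_0,\dots,T_k$, such that $\sum_{j<k}p_{kj}\le1$ and, for every real sequence $\nu$,
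\[
I_{k-}=\sum_{j<k}p_{kj}I_j,\qquad \lambda\xi_k=I_k+\sum_{j<k}c_{kj}I_j .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{unique}]
Let $\nu,\nu'\in\Ab(y)$. The map from $\nu$ to $I$ is triangular and invertible, so there is an adapted real sequence $\bar\nu$ with $\e^{-\bar I_k}=\frac12(\e^{-I_k}+\e^{-I'_k})$ for all $k$. The function $(P_j)_{j<k}\mapsto\prod_{j<k}P_j^{p_{kj}}$ is concave on the positive orthant, and so Lemma \ref{kaluza} gives
\[
\e^{-\bar I_{k-}}\ge\tfrac12\big(\e^{-I_{k-}}+\e^{-I'_{k-}}\big)\ge\e^{-\bar I_k}.
\]
Hence $\bar\nu_k\ge0$ and $\bar R_k\ge\frac12(R_k+R'_k)$. Moreover $\bar I_k=\frac12(I_k+I'_k)-\chi_k$, where $\chi_k=\ln\cosh\frac12(I_k-I'_k)\ge0$. By Lemma \ref{kaluza} again,
\[
\bar\xi_k\le\tfrac12(\xi_k+\xi'_k)-\chi_k/\lambda,
\]
and therefore $\bar\nu\in\Ab(y)$. Since $\sum_kD_k\nu_k=\sum_k(D_k-D_{k+1})\xi_k$, we obtain
\begin{equation}\label{mid}
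u\ge J(\bar\nu)\ge\frac{J(\nu)+J(\nu')}2+\frac C\lambda\,\E\sum_k(D_k-D_{k+1})\chi_k .
\end{equation}
As $D_k>D_{k+1}$, this shows that along a maximising sequence each $I_k$, and hence each $\nu_k$, is Cauchy in probability. The limit belongs to $\Ab(y)$ and is a maximiser by the continuity of $J$. It is unique by \eqref{mid}. For a finite horizon, use the same argument for $k\le N$, with $D_{N+1}$ replaced by $0$. The remaining assertions follow from \eqref{tail} and uniqueness.
\end{proof}

\section{Bellman equation and optimal execution}\label{optimal}

In order to define barrier strategies we need a state variable. Outside Subsection \ref{compsec} we make the following assumption.
\begin{itemize}
\item[(M)] There is an adapted real sequence $(S_k)$, with $S_0=0$, such that $(T_{k+1}-T_k,S_{k+1}-S_k)$ is independent of $\F_k$ and distributed as $(T_1,S_1)$. Moreover, $\E[\e^{S_1-\mu T_1}]\le1$ for some $\mu<\delta$.
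\end{itemize}
Here $S_k$ is the unaffected log-return up to $T_k$. The main example is $S_k=L_{T_k}$, where $L$ is a L\'evy process with $\E[\e^{L_1}]=\e^{\mu}<\e^\delta$ and $(T_k)$ is an independent renewal process. Assumption (M) also allows a waiting time and the corresponding return to be dependent.

Let $\mathcal R$ be the set of bounded, non-decreasing, concave $C^1$ functions $f$ on $[0,\infty)$ with $f(0)=0$, endowed with the supremum distance. We call $f$ a \emph{recovery profile}: $f(t)$ is the amount by which the log-price will rise during the next $t$ units of time through the decay of past impact. An agent who has not yet traded has $f=0$. The problem with initial state $\zeta=(x,f,y)\in(0,\infty)\times\mathcal R\times[0,\infty)$ is that of Section \ref{model} with
\[
X^0_k=x\,\e^{S_k+f(T_k)},
\]
and its value is denoted by $u(\zeta)$. Condition \eqref{int} holds, because (M) gives $\E\sum_kZ_k<\infty$.

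Put $\psi=\lambda-G\in\mathcal R$. An order of size $l$ yields the gain $g(x,l)$ and leads to the state $\Phi_l\zeta$, where
\[
g(x,l)=\frac x\lambda(1-\e^{-\lambda l})-Cl,\qquad \Phi_l\zeta=(x\e^{-\lambda l},f+l\psi,y-l).
\]
Waiting for a time $t$ changes the profile $f$ into $\vartheta_tf=f(t+\cdot)-f(t)$. Thus the state before the order at $T_k$ is $\zeta_k=(X_k,f_k,Y_k)$, with $f_0=f$ and $f_{k+1}=\vartheta_{T_{k+1}-T_k}(f_k+\nu_k\psi)$.

Given $F:\mathcal R\times(0,\infty)\to(0,\infty]$, the \emph{periodic barrier strategy} with barrier $F$ is
\begin{equation}\label{barrier}
\nu_k=Y_k\wedge\inf\big\{l\in[0,Y_k):\ X_k\e^{-\lambda l}\le F(f_k+l\psi,Y_k-l)\big\},
\end{equation}
where $\inf\emptyset=\infty$. It sells the least amount that brings the price down to the barrier. For constant $F$ it reads $\nu_k=Y_k\wedge\lambda^{-1}(\ln X_k-\ln F)^+$, which is the rule of \cite{HMP}.

We proceed in three stages. We first prove that optimal sales are monotone in the data. We then show that they are given by a continuous function of the state. Together these facts produce the barrier, which we locate by comparison with the sale of a single share.

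\subsection{Comparison of optimal strategies}\label{compsec}

\begin{theorem}[Comparison Theorem]\label{comparison}
Assume \eqref{int}, \textup{(G1)} and \textup{(G2)}. Let $0<C'\le C$ and $0<y\le y'$. Let $\nu\in\Ab(y)$ and $\nu'\in\Ab(y')$ be the optimal strategies for the costs $C$ and $C'$, respectively. Then, almost surely,
\[
\xi_k\le\xi'_k\qquad\text{for all }k\ge0 .
\]
If $C=C'$, then also $\xi'_k\le\xi_k+y'-y$ for all $k\ge0$.
\end{theorem}

Multiplying the price process by a positive constant has the same effect on the optimal strategy as dividing $C$ by it. So the theorem also says that cumulative sales increase with the price level.

Condition (G2) is used only through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{dirichlet}
Fix $T_0<\dots<T_N$, $d_0>\dots>d_N>0$ and $r_0,\dots,r_N\ge0$. Let $K$ be the symmetric matrix with
\[
K_{ik}=G_{ki}\,d_k+\sum_{j=k+1}^Nr_j\,G_{jk}\,(G_{ki}-G_{ji}),\qquad 0\le i\le k\le N .
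\]
Then there are $\omega_{ab}\ge0$, $0\le a\le b\le N$, with $\sum_{a=0}^b\omega_{ab}>0$ for every $b$, such that
\[
\sum_{i,k}K_{ik}w_iv_k=\sum_{0\le a\le b\le N}\omega_{ab}\Big(\sum_{i=a}^bw_i\Big)\Big(\sum_{k=a}^bv_k\Big),\qquad w,v\in\R^{N+1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{comparison}]
In Steps 1--3 we suppose that orders vanish after an index $N$ and that $\F_N$ is finite, with all atoms of positive probability. The adapted sequences $(v_0,\dots,v_N)$ then form a finite-dimensional space, and we are maximising a smooth function over a polytope.

Put $\alpha=C-C'$ and $\beta=y'-y$. For $t\in[0,1]$ let $\nu^t$ be the maximiser for $C_t=C-t\alpha$ and $y_t=y+t\beta$. It is unique by Proposition \ref{unique}, and hence continuous in $t$ by Berge's maximum theorem. Fix $t<1$ and a sequence $t_n\downarrow t$ with $t_n>t$. We claim that, along a subsequence,
\begin{equation}\label{claim}
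\frac{\xi^{t_n}_k-\xi^t_k}{t_n-t}\to h_k\quad\text{for all }k,\qquad\text{where } h_k\ge0,\ \text{ and } h_k\le\beta\text{ if }\alpha=0 .
\end{equation}
A continuous function with non-negative lower right Dini derivative is non-decreasing. Applied on each atom to $\xi^t_k$, and to $t\beta-\xi^t_k$ when $\alpha=0$, this shows that \eqref{claim} implies the theorem in the finite case.

\smallskip
\noindent\textit{Step 1. First-order conditions.}
On each path regard $R=\sum_kR_k$ as a function of the orders. By \eqref{rev}, $\partial_kR_k=Z_k\e^{-I_k}$ and $\partial_kR_j=-G_{jk}R_j$ for $j>k$. Hence
\begin{equation}\label{grad}
A_k:=\partial_kR=Z_k\e^{-I_k}-\sum_{j>k}G_{jk}R_j ,
\end{equation}
and, for $i\le k$,
\begin{equation}\label{hess}
-\partial_i\partial_kR=G_{ki}Z_k\e^{-I_k}-\sum_{j>k}G_{jk}G_{ji}R_j
=G_{ki}A_k+\sum_{j>k}R_jG_{jk}(G_{ki}-G_{ji}).
\end{equation}
We write $A^n_k$ for \eqref{grad} evaluated at $\nu^{t_n}$, while $A_k$, $R_k$ and the derivatives of $R$ are evaluated at $\nu^t$.

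Passing to a subsequence, we may assume that the events
\[
\Omega_k=\{\nu^{t_n}_k>0\}\in\F_k,\qquad\Omega_*=\{\xi^{t_n}_N=y_{t_n}\}
\]
do not depend on $n$. The constraints are affine, so the Karush--Kuhn--Tucker conditions hold. They provide an $\F_N$-measurable $\theta^n\ge0$, vanishing outside $\Omega_*$, such that
\begin{equation}\label{kktn}
\E[A^n_k-C_{t_n}D_k-\theta^n\mid\F_k]=0\quad\text{on }\Omega_k,\qquad 0\le k\le N.
\end{equation}
Since $y_{t_n}>0$, we have $\Omega_*\subset\bigcup_k\Omega_k$, so \eqref{kktn} shows that $(\theta^n)$ is bounded. Along a further subsequence $\theta^n\to\theta\ge0$, where $\theta=0$ outside $\Omega_*$ and
\begin{equation}\label{kkt}
\E[A_k-C_tD_k-\theta\mid\F_k]=0\quad\text{on }\Omega_k,\qquad 0\le k\le N.
\end{equation}
By continuity, $\nu^t_k=0$ outside $\Omega_k$, and $\xi^t_N=y_t$ on $\Omega_*$.

Let $\mathcal V$ be the space of adapted $v$ with $v_k=0$ outside $\Omega_k$ for every $k$. Let $\mathcal V_0$ be the subspace on which, in addition, $\sum_kv_k=0$ on $\Omega_*$. For $v\in\mathcal V_0$ we have $\theta^n\sum_kv_k=\theta\sum_kv_k=0$. Multiplying \eqref{kktn} and \eqref{kkt} by $v_k$, summing and subtracting, we get
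\begin{equation}\label{diffeq}
\E\sum_kv_k(A_k-A^n_k)=\alpha(t_n-t)\,\E\sum_kD_kv_k,\qquad v\in\mathcal V_0 .
\end{equation}

\smallskip
\noindent\textit{Step 2. The Hessian at the optimum.}
For $w,v\in\mathcal V$ put
\[
H(w,v)=-\E\sum_{i,k}w_iv_k\,\partial_i\partial_kR .
\]
If $i\le k$, the variables $w_iv_kG_{ki}$ and $w_kv_iG_{ki}$ are $\F_k$-measurable and vanish outside $\Omega_k$. So by \eqref{kkt}, the value of $H(w,v)$ does not change when $A_k$ is replaced by $\theta+C_tD_k$ on the right-hand side of \eqref{hess}. We now apply Lemma \ref{dirichlet} on each atom, with $d_k=\theta+C_tD_k$ and $r_j=R_j$. This gives random weights $\omega_{ab}\ge0$ such that
\begin{equation}\label{form}
H(w,v)=\E\sum_{0\le a\le b\le N}\omega_{ab}\Big(\sum_{i=a}^bw_i\Big)\Big(\sum_{k=a}^bv_k\Big),\qquad w,v\in\mathcal V .
\end{equation}
The form $H$ is positive definite on $\mathcal V$. Indeed, on an atom where $v\ne0$, let $b$ be the first index with $v_b\ne0$. The terms of $H(v,v)$ with this $b$ add up to $v_b^2\sum_{a=0}^b\omega_{ab}>0$ on that atom.

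\smallskip
\noindent\textit{Step 3. Proof of \eqref{claim}.}
Let $\varepsilon_n=\|\nu^{t_n}-\nu^t\|+t_n-t$. Along a subsequence, $(\nu^{t_n}-\nu^t)/\varepsilon_n\to\tilde w\in\mathcal V$ and $(t_n-t)/\varepsilon_n\to\kappa\ge0$. We have $\|\tilde w\|+\kappa=1$, and $\sum_k\tilde w_k=\kappa\beta$ on $\Omega_*$. Dividing \eqref{diffeq} by $\varepsilon_n$ gives $H(\tilde w,v)=\kappa\alpha\,\E\sum_kD_kv_k$ for $v\in\mathcal V_0$. If $\kappa=0$, then $\tilde w$ is a non-zero element of $\mathcal V_0$ with $H(\tilde w,\tilde w)=0$, contradicting Step 2. Hence $\kappa>0$.

The limits $h_k$ in \eqref{claim} therefore exist, and they are the partial sums of $w=\tilde w/\kappa$. They satisfy $h_{-1}=0$ and $h_N=\beta$ on $\Omega_*$, and
\begin{equation}\label{lin}
H(w,v)=\alpha\,\E\sum_kD_kv_k,\qquad v\in\mathcal V_0 .
\end{equation}
Take $v_k=h_k^--h_{k-1}^-$, where $h^-=\max(-h,0)$. Outside $\Omega_k$ we have $h_k=h_{k-1}$, and $h_N^-=0$ on $\Omega_*$. Thus $v\in\mathcal V_0$. Also,
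\[
\sum_kD_kv_k=\sum_{k<N}(D_k-D_{k+1})h_k^-+D_Nh_N^-\ge0 .
\]
Since $(p-q)(p^--q^-)\le-(p^--q^-)^2$ for all real $p,q$, \eqref{form} and \eqref{lin} yield
\[
0\le H(w,v)\le-H(v,v).
\]
Therefore $v=0$, which means that $h_k\ge0$ for all $k$.

If $\alpha=0$, take instead $v_k=(h_k-\beta)^+-(h_{k-1}-\beta)^+$. Again $v\in\mathcal V_0$. The inequality $(p-q)(p^+-q^+)\ge(p^+-q^+)^2$ gives $0=H(w,v)\ge H(v,v)$. So $v=0$ and $h_k\le\beta$ for all $k$.

\smallskip
\noindent\textit{Step 4. The general case.}
For $r\ge0$ let $[r]_n=n\wedge(\lfloor nr\rfloor/n)$, and put
\[
Z^n_k=[Z_k]_n,\qquad T^n_k=\sum_{j=1}^k\big([T_j-T_{j-1}]_n+1/n\big).
\]
Let $\F^n_k\subset\F_k$ be the finite $\sigma$-field generated by $Z^n_j$, $T^n_j$, $[\nu_j]_n$ and $[\nu'_j]_n$ for $j\le k$. With horizon $N=n$, and after discarding null atoms, these data define a finite model. Let $\hat\nu^n$ and $\check\nu^n$ be its maximisers for $(C,y)$ and $(C',y')$. They satisfy the asserted inequalities, and they belong to $\Ab(y)$ and $\Ab(y')$.

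Let $J^n$ be the criterion with cost $C$ built from $(T^n,Z^n)$. For fixed $N$, on each path, the sum of the terms with $k\le N$ converges to the corresponding sum for $J$, uniformly in the strategy. These sums are bounded by $y(\sup_kZ_k+C)$. The remaining terms are controlled by \eqref{tail}, because $Z^n_k\le Z_k$ and $T^n_N\to T_N$. Hence $\eta_n:=\sup_{\Ab(y)}|J^n-J|\to0$.

The strategy $\tilde\nu^n_k=[\nu_k]_n1_{\{k\le n\}}$ is admissible in the finite model and converges to $\nu$. Thus
\[
J(\hat\nu^n)\ge J^n(\hat\nu^n)-\eta_n\ge J^n(\tilde\nu^n)-\eta_n\ge J(\tilde\nu^n)-2\eta_n\to J(\nu).
\]
By Proposition \ref{unique}, $\hat\nu^n_k\to\nu_k$ in probability. In the same way $\check\nu^n_k\to\nu'_k$, and the inequalities pass to the limit.
\end{proof}

\subsection{The Bellman equation and the sale of a single share}
We return to assumption (M). The two results of this subsection are proved in the Appendix. Define
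\[
\mathcal Pw(x,f,y)=\E\big[D_1\,w\big(x\e^{S_1+f(T_1)},\vartheta_{T_1}f,y\big)\big].
\]

\begin{proposition}\label{bellman}
The function $u$ is continuous and satisfies
\begin{equation}\label{HJB}
u(\zeta)=\max_{0\le l\le y}\big\{g(x,l)+\mathcal Pu(\Phi_l\zeta)\big\},\qquad\zeta=(x,f,y).
\end{equation}
The maximum is attained at a single point $\ell(\zeta)$, the function $\ell$ is continuous, and $\nu^*_k=\ell(\zeta_k)$ for all $k\ge0$. Among strategies with $\nu_0=0$ the supremum of $J$ is $\mathcal Pu(\zeta)$, and it is attained exactly when $\nu_k=\ell(\zeta_k)$ a.s.\ for all $k\ge1$.
\end{proposition}

Let $\mathbf e$ be an exponential variable of rate $\delta$, independent of everything else. For $0\le m<\delta-\mu$ put
\[
M_m=\max\{S_k+mT_k:\ k\ge0,\ T_k<\mathbf e\},\qquad F_*(m)=C\,\E[\e^{M_m}],\qquad F_*=F_*(0).
\]
For $i=0,1$ define
\[
V^i_m(x)=\sup_{\tau\ge i}\E\big[D_\tau(x\e^{S_\tau+mT_\tau}-C);\,\tau<\infty\big],
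\]
where $\tau$ runs over stopping times of $(\F_k)$. The next lemma adapts the solution of Darling, Liggett and Taylor \cite{DLT} to random discount factors; see also \cite{Mo}.

\begin{lemma}\label{stopping}
The function $F_*(m)$ is finite and non-decreasing on $[0,\delta-\mu)$, and
\begin{equation}\label{spitzer}
F_*=C\exp\Big(\sum_{k\ge1}\frac1k\,\E\big[\e^{-\delta T_k}(\e^{S_k}-1)^+\big]\Big).
\end{equation}
The supremum $V^i_m(x)$ is attained at $\tau=\inf\{k\ge i:x\e^{S_k+mT_k}>F_*(m)\}$, and
\[
V^0_m(x)=C\,\E\big[(x\e^{M_m}/F_*(m)-1)^+\big].
\]
Moreover, $x-C-V^1_m(x)$ is negative, zero or positive according as $x-F_*(m)$ is.
\end{lemma}

\subsection{Optimality of a barrier strategy}

\begin{theorem}[Barrier Theorem]\label{main}
Assume \textup{(G1)}, \textup{(G2)} and \textup{(M)}. There is a function $F:\mathcal R\times(0,\infty)\to[C,\infty]$ such that, for every initial state $(x,f,y)$ with $y>0$, the barrier strategy \eqref{barrier} is the unique optimal strategy $\nu^*$ in $\Ab(y)$. It has the following properties.
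\begin{enumerate}[\upshape(i)]
\item $F(f,y)$ is non-increasing in $y$. If $f'(0)<\delta-\mu$, then $F(f,y)\le F_*(f'(0))$. Moreover, $F(0,y)\to F_*$ as $y\downarrow0$.
\item If $G$ is constant, then $F(0,y)=F_*$ for all $y>0$. Starting from $f=0$, the optimal orders are $\nu^*_k=Y_k\wedge\lambda^{-1}(\ln X_k-\ln F_*)^+$, and
\begin{equation}\label{value}
u(x,0,y)=C\int_0^y\E\big[(x\e^{M_0-\lambda z}/F_*-1)^+\big]\diff z .
\end{equation}
\item If $G$ is not constant and $\Prob(S_1>0)>0$, then $F(0,y)<F_*$ for all $y>0$. In particular, no constant barrier is optimal for all initial states $(x,0,y)$.
\item If $\limsup_kS_k=\infty$ a.s., then $\nu^*$ sells all shares in an a.s.\ finite number of orders. It is then the unique optimal liquidation strategy.
\item Otherwise, there is no optimal liquidation strategy when $f=0$ and $x\le C$.
\end{enumerate}
In all cases, for every $\varepsilon>0$, the liquidation strategies $\nu^{*j}$ are $\varepsilon$-optimal for large $j$.
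\end{theorem}

\begin{proof}
For $y>0$ define $F(f,y)=\sup\{x>0:\ell(x,f,y)=0\}$. If $x\le C$, a positive first order has a negative gain, and cancelling it lowers no later price. Hence $\ell(x,f,y)=0$ for such $x$, and $F\ge C$.

The criterion for price $x$ and cost $C$ is $x$ times the criterion for price $1$ and cost $C/x$. By Theorem \ref{comparison} with $k=0$, the order $\ell(x,f,y)$ is therefore non-decreasing in $x$ and in $y$. It follows that $F$ is non-increasing in $y$ and, since $\ell$ is continuous, that
\begin{equation}\label{zero}
\ell(x,f,y)=0\iff x\le F(f,y).
\end{equation}
Next, $\Phi_{l+l'}=\Phi_{l'}\Phi_l$ and $g(x,l+l')=g(x,l)+g(x\e^{-\lambda l},l')$. Since the maximiser in \eqref{HJB} is unique, this gives
\begin{equation}\label{flow}
\ell(\Phi_l\zeta)=\ell(\zeta)-l,\qquad0\le l\le\ell(\zeta).
\end{equation}
By \eqref{zero} and \eqref{flow}, the price in the state $\Phi_l\zeta$ is strictly above the barrier for $l<\ell(\zeta)$. For $l=\ell(\zeta)$ it is at or below the barrier, unless $\ell(\zeta)=y$. So $\ell(\zeta_k)$ equals the right-hand side of \eqref{barrier}, and the first assertion follows from Propositions \ref{unique} and \ref{bellman}. The statement on $\nu^{*j}$ is part of Proposition \ref{unique}.

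To locate the barrier we follow individual shares, a device familiar from irreversible investment \cite{BK}. For $\nu\in\Ab(y)$ and $z\in[0,y)$, share $z$ is sold at the stopping time $\tau(z)=\inf\{k:\xi_k>z\}$, for the discounted price
\[
\pi(z)=Z_{\tau(z)}\exp\Big(-\int_0^zG(T_{\tau(z)}-T_{\tau(z')})\diff z'\Big).
\]
Set $\pi(z)=D_{\tau(z)}=0$ if $\tau(z)=\infty$. Since $R_k=\int_{\xi_{k-1}}^{\xi_k}\pi(z)\diff z$, we have
\begin{equation}\label{shares}
J(\nu)=\int_0^y\E[\pi(z)-CD_{\tau(z)}]\diff z .
\end{equation}

(i) Let $m=f'(0)<\delta-\mu$ and $x\le F(f,y)$. Then $\tau(z)\ge1$ for all $z$ under $\nu^*$. Since $f(t)\le mt$, the integrand in \eqref{shares} is at most $V^1_m(x)$. For $0<\varepsilon<y$ consider the strategy with cumulative sales $\xi^*_k\vee\varepsilon$. It sells the first $\varepsilon$ shares at time $0$. It sells each other share at the same time as $\nu^*$, at a discounted price $\pi^\varepsilon(z)$, and $\pi^\varepsilon(z)\ge\pi(z)$ because $G$ is non-increasing. The optimality of $\nu^*$ gives
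\begin{equation}\label{exchange}
0\ge\frac{g(x,\varepsilon)}\varepsilon-V^1_m(x)+\frac1\varepsilon\,\E\int_\varepsilon^y\big(\pi^\varepsilon(z)-\pi(z)\big)\diff z .
\end{equation}
Dropping the last term and letting $\varepsilon\downarrow0$, we get $x-C\le V^1_m(x)$. By Lemma \ref{stopping}, $x\le F_*(m)$. This proves the upper bound.

Now let $f=0$ and $x<F_*$, so that $V^1_0(x)>x-C$. Let $\tau\ge1$ attain $V^1_0(x)$, and put $Z^*=\sup_kZ_k$. Formula \eqref{grad} remains valid for an infinite horizon. As $I_k\le\lambda\xi_k$ and $\sum_{j>k}R_j\le(y-\xi_k)Z^*$, it shows that
\[
Z_k-\lambda yZ^*\le\partial_kR\le Z_k\qquad\text{on }\Ab(y).
\]
Let $l=\ell(x,0,y)$, and let $\nu^\circ$ be $\nu^*$ with its first order cancelled. Let $\tilde\nu$ be $\nu^\circ$ with $l$ added to the order at $T_\tau$ on $\{\tau<\infty\}$. Integrating the bounds on $\partial_kR$ gives
\[
J(\nu^*)\le J(\nu^\circ)+l(x-C),\qquad J(\tilde\nu)\ge J(\nu^\circ)+l\big(V^1_0(x)-\lambda y\,\E Z^*\big).
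\]
Since $J(\tilde\nu)\le J(\nu^*)$, this forces $l=0$ for small $y$, that is, $F(0,y)\ge x$. Hence $F(0,y)\to F_*$.

(ii) If $G\equiv\lambda$ and $f=0$, then $f_k=0$ for all $k$ and $\pi(z)=Z_{\tau(z)}\e^{-\lambda z}$. The integrand in \eqref{shares} is then at most $V^0_0(x\e^{-\lambda z})$. For the strategy
\[
\xi_k=y\wedge\frac1\lambda\Big(\ln\frac x{F_*}+\max_{j\le k}S_j\Big)^+
\]
we have $\tau(z)=\inf\{k:x\e^{S_k-\lambda z}>F_*\}$, so by Lemma \ref{stopping} equality holds for every $z$. This strategy is therefore $\nu^*$, and \eqref{value} holds. Its first order vanishes exactly when $x\le F_*$, so $F(0,y)=F_*$.

(iii) By (i), $F(0,y)\le F_*$. Suppose that equality holds, and take $x=F_*$ and $f=0$. By \eqref{spitzer}, $x>C$, so $u(x,0,y)>0$. Hence the index $\tau=\tau(0)\ge1$ of the first sale under $\nu^*$ is finite with positive probability. On this event $R_\tau>0$, and
\[
\pi^\varepsilon(z)=\pi(z)\,\e^{\varepsilon\psi(T_\tau)}\qquad\text{for }\varepsilon\le z<\nu^*_\tau .
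\]
We have $x-C=V^1_0(x)$ by Lemma \ref{stopping}. So \eqref{exchange} and Fatou's lemma give
\[
0\ge\E[\psi(T_\tau)R_\tau;\,\tau<\infty].
\]
But $G$ is convex, non-increasing and not constant, so $\psi>0$ on $(0,\infty)$. This is a contradiction. Together with (i), it shows that $F(0,\cdot)$ is not constant, and the last claim of (iii) follows from \eqref{zero}.

(iv) We work on the event that $Y_k>0$ for all $k$ under $\nu^*$. By \eqref{zero} and \eqref{flow},
\[
x\e^{S_k-\lambda y}\le X_k\e^{-\lambda\nu^*_k}\le F(f_k+\nu^*_k\psi,Y_{k+1}).
\]
The slope at $0$ of $f_k+\nu^*_k\psi$ is $f'(T_k)+\sum_{j\le k}\nu^*_j|G'(T_k-T_j)|$. It tends to $0$ by dominated convergence, because $\sum_j\nu^*_j\le y$ and both $f'$ and $G'$ are bounded and vanish at infinity. By (i), $x\e^{S_k-\lambda y}\le F_*((\delta-\mu)/2)$ for all large $k$. Hence the event has probability zero.

(v) In this case the random walk $S$ is identically zero or drifts to $-\infty$, so $\Prob(\sup_kS_k\le0)>0$. On this event the price never exceeds $C$, and $\nu^*$ sells nothing. Thus $\nu^*\notin\A(y)$, and Proposition \ref{unique} applies.
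\end{proof}

\begin{remark}
Let us recover \cite[Theorem 3.7]{HMP}. Take $G\equiv\lambda$ and $S_k=L_{T_k}$, where $(T_k)$ is a Poisson process of rate $\gamma$, independent of the L\'evy process $L$. Then $\sum_kk^{-1}\Prob(T_k\in\mathrm dt)=(1-\e^{-\gamma t})t^{-1}\diff t$. Let $\overline L_q$ be the supremum of $L$ up to an independent exponential time of rate $q$. The Wiener--Hopf factorisation \cite[Chapter 6]{Ky} gives $\ln\E[\e^{\overline L_q}]=\int_0^\infty\e^{-qt}t^{-1}\E[(\e^{L_t}-1)^+]\diff t$. So \eqref{spitzer} becomes
\[
F_*=C\,\E[\e^{\overline L_\delta}]\big/\E[\e^{\overline L_{\delta+\gamma}}].
\]
Now let $L_t=(\mu-\frac12\sigma^2)t+\sigma W_t$, with $W$ a Brownian motion and $\sigma\ne0$. Then $\overline L_q$ is exponential, and its rate is the positive root of $\frac12\sigma^2l(l-1)+\mu l=q$. Write $n$ and $n_\gamma$ for these roots when $q=\delta$ and $q=\delta+\gamma$. We obtain
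\[
F_*=C\,\frac n{n-1}\cdot\frac{n_\gamma-1}{n_\gamma}.
\]
This is the barrier $F_\gamma$ of \cite{HMP}. Indeed, if $m_\gamma$ is the negative root for $q=\delta+\gamma$, the numerator and denominator of $F_\gamma/C$ in \cite[(3.16)]{HMP} simplify to $n(n-m_\gamma)/n_\gamma^2$ and $(n-1)(n-m_\gamma)/(n_\gamma(n_\gamma-1))$.

In \cite{HMP} time $0$ is not a decision time. By Proposition \ref{bellman} the barrier is unchanged, and the value function is $\mathcal Pu(x,0,y)$ with $u$ given by \eqref{value}. The condition in (iv) is $\mu\ge\sigma^2/2$. If it fails, then $\Prob(x\e^{S_k}\le C\text{ for all }k\ge1)>0$ for every $x$. The proof of (v) then shows that no liquidation strategy at all is optimal, whatever the initial price.
\end{remark}

Finally, the barrier form is not a consequence of decay alone. The following example is proved in the Appendix. It uses the tendency of non-convex kernels to produce oscillating strategies, observed for additive impact in \cite{ASS}.

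\begin{proposition}\label{counter}
There are a deterministic model satisfying \textup{(M)}, a smooth non-increasing kernel $G\ge0$ and prices $x_1<x_2$ such that every optimal first order from $(x_1,0,1)$ is strictly larger than every optimal first order from $(x_2,0,1)$. Consequently, no rule of the form \eqref{barrier} is optimal from both states.
\end{proposition}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the technical results}

\begin{proof}[Proof of Lemma \ref{kaluza}]
Fix $k\ge1$. Define $p_{ki}$ for $i=k-1,\dots,0$ by the triangular system
\begin{equation}\label{tri}
G_{ki}=\sum_{j=i}^{k-1}p_{kj}G_{ji}.
\end{equation}
Multiplying by $\nu_i$ and summing over $i<k$ gives the formula for $I_{k-}$. Clearly $p_{k,k-1}>0$. For $i<k-1$, subtract from \eqref{tri} the equation with index $i+1$, multiplied by $G_{ki}/G_{k,i+1}$. This gives
\[
\lambda p_{ki}=\sum_{j=i+1}^{k-1}p_{kj}G_{j,i+1}\Big(\frac{G_{ki}}{G_{k,i+1}}-\frac{G_{ji}}{G_{j,i+1}}\Big).
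\]
By log-convexity, $G(r+T_{i+1}-T_i)/G(r)$ is non-decreasing in $r$. So the brackets are non-negative, and $p_{ki}\ge0$ by backward induction.

Consider next the sequence $\nu$ for which $I_j=1$ for all $j$. It satisfies $\nu_0=1/\lambda$ and $\lambda\nu_k=\sum_{j<k}(G_{k-1,j}-G_{kj})\nu_j$, so it is non-negative by induction. Hence $1-\sum_{j<k}p_{kj}=I_k-I_{k-}\ge0$.

Finally, define $c_{ki}$ for $i=k,\dots,0$ by $\sum_{j=i}^kc_{kj}G_{ji}=\lambda$. Then $c_{kk}=1$ and $\sum_{j\le k}c_{kj}I_j=\lambda\xi_k$. Subtracting consecutive equations gives $\lambda c_{ki}=\sum_{j=i+1}^kc_{kj}(G_{j,i+1}-G_{ji})$, which is non-negative by backward induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dirichlet}]
For $0\le a\le b\le N$ put $\kappa_a(b)=K_{ab}-K_{a-1,b}$, where $K_{-1,b}=0$. Put $\kappa_a(N+1)=0$ and $\omega_{ab}=\kappa_a(b)-\kappa_a(b+1)$. Telescoping gives $K_{ik}=\sum_{a\le i}\sum_{b\ge k}\omega_{ab}$ for $i\le k$, which is the required identity. It remains to check the signs.

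For $t\ge T_a$ let $\varphi_a(t)=G(t-T_a)-G(t-T_{a-1})$ if $a\ge1$, and let $\varphi_0(t)=G(t-T_0)$. These functions are non-negative and non-increasing, because $G$ is positive, non-increasing and convex. We have
\begin{equation}\label{kappa}
\kappa_a(b)=d_b\,\varphi_a(T_b)+\sum_{j>b}r_j\,G(T_j-T_b)\big(\varphi_a(T_b)-\varphi_a(T_j)\big).
\end{equation}
With $T_{-1}=-\infty$, for $T_a\le t\le T_j$,
\[
G(T_j-t)\big(\varphi_a(t)-\varphi_a(T_j)\big)=\int_{T_{a-1}}^{T_a}G(T_j-t)\big(G'(T_j-z)-G'(t-z)\big)\diff z .
\]
Writing $r=T_j-t$ and $s=t-z$, the derivative of the integrand with respect to $t$ is
\[
|G'(r)|\big(G'(s+r)-G'(s)\big)-G(r)G''(s),
\]
which is non-positive by (G2). So the $j$-th term of the sum in \eqref{kappa} is non-increasing in $b\in\{a,\dots,j\}$. It vanishes at $b=j$ and is absent afterwards. Therefore, with $d_{N+1}=0$,
\[
\omega_{ab}\ge(d_b-d_{b+1})\varphi_a(T_b)\ge0 .
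\]
Since $\sum_{a=0}^b\varphi_a(T_b)=\lambda$, we also get $\sum_{a=0}^b\omega_{ab}\ge\lambda(d_b-d_{b+1})>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bellman}]
Restrict $y$ to an arbitrary interval $[0,\bar y]$, and put $B(\zeta)=1+x\e^{f(\infty)}$. An order $l$ multiplies $x\e^{f(\infty)}$ by $\e^{-G(\infty)l}$, and waiting for the next decision time multiplies it by $\e^{S_1}$. Hence $B(\Phi_l\zeta)\le B(\zeta)$ and $\mathcal PB\le qB$, where $q=\max\{\E D_1,\E[D_1\e^{S_1}]\}<1$.

Consider the Banach space of continuous functions $w$ with $\sup|w|/B<\infty$. The right-hand side of \eqref{HJB} maps this space into itself, by dominated convergence and the maximum theorem, and it is a $q$-contraction. Let $w$ be its fixed point. For $\nu\in\Ab(y)$ put
\[
\Delta_k=w(\zeta_k)-g(X_k,\nu_k)-\mathcal Pw(\Phi_{\nu_k}\zeta_k)\ge0 .
\]
By (M), $\E[D_{k+1}w(\zeta_{k+1})\mid\F_k]=D_k\mathcal Pw(\Phi_{\nu_k}\zeta_k)$ and $\E[D_kB(\zeta_k)]\le q^kB(\zeta)$. Summing over $k$ gives
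\begin{equation}\label{verif}
J(\nu)=w(\zeta)-\E\sum_{k\ge0}D_k\Delta_k .
\end{equation}
The smallest and the largest maximiser in the fixed point equation are lower and upper semicontinuous functions of the state, respectively. They are thus Borel, and each defines a strategy with $\Delta_k=0$ for all $k$. By \eqref{verif}, $w=u$ and both strategies are optimal. By Proposition \ref{unique} their first orders agree, for every initial state. So the maximiser is unique and continuous. If $\nu_0=0$, then $w(\zeta)-\Delta_0=\mathcal Pu(\zeta)$, and the last assertion also follows from \eqref{verif}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stopping}]
Monotonicity in $m$ is clear. By (M),
\[
a:=\E[\e^{M_m}]\le\sum_{k\ge0}\big(\E[\e^{S_1-(\delta-m)T_1}]\big)^k<\infty .
\]
Put $\Lambda_k=\max\{\e^{S_j+mT_j}:j\ge k,\ T_j<\mathbf e\}$, with $\max\emptyset=0$. By (M) and the lack of memory of $\mathbf e$, we have $\E[\Lambda_k\mid\F_k]=aD_k\e^{S_k+mT_k}$ and $\Prob(T_k<\mathbf e\mid\F_k)=D_k$. The payoff of a stopping time $\tau\ge i$ is therefore
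\[
\E[x\Lambda_\tau/a-C;\ \tau<\infty,\ T_\tau<\mathbf e]\le\E[(x\Lambda_i/a-C)^+].
\]
For the stopping time in the statement, the event on the left is $\{x\Lambda_i>aC\}$, and $\Lambda_\tau=\Lambda_i$ on it. So equality holds, and $V^i_m(x)=\E[(x\Lambda_i/a-C)^+]$.

Since $\Lambda_0=\e^{M_m}=1\vee\Lambda_1$,
\[
x-C-V^1_m(x)=\E\big[(x/a-C)\vee(x\Lambda_1/a-C)-0\vee(x\Lambda_1/a-C)\big].
\]
The integrand lies between $0$ and $x/a-C$. It equals $x/a-C$ on $\{\mathbf e\le T_1\}$, which has positive probability. This proves the assertion on signs.

Finally, let $q=\E D_1$, and let $\tilde S$ be a random walk with step law $q^{-1}\E[D_1;S_1\in\cdot\,]$. Then $M_0$ is distributed as $\max_{k\le N}\tilde S_k$, where $N$ is independent of $\tilde S$ and $\Prob(N\ge k)=q^k$. Spitzer's identity \cite{Sp} states that this maximum is compound Poisson, with L\'evy measure $\sum_{k\ge1}k^{-1}q^k\Prob(\tilde S_k\in\cdot\,)$ restricted to $(0,\infty)$. As $q^k\Prob(\tilde S_k\in\cdot\,)=\E[D_k;S_k\in\cdot\,]$, this gives \eqref{spitzer}.
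\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $T_k=k$, $S_k=\varepsilon k$, $\delta=2\varepsilon$ and $C=y=1$, with trivial filtration. Let $G$ be smooth and non-increasing, equal to $\frac32\varepsilon^2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take $x=2\e^{-\varepsilon p}$ with $p\in\{1,\frac53\}$. Maximisers exist by compactness and \eqref{tail}. Since $Z_k-D_k=\e^{-2\varepsilon p}-(\e^{-\varepsilon p}-\e^{-\varepsilon k})^2$,
\begin{equation}\label{scaled}
\frac{\e^{-2\varepsilon p}-J(\nu)}{\varepsilon^2}=\frac{\e^{-2\varepsilon p}}{\varepsilon^2}\Big(1-\sum_k\nu_k\Big)+\sum_k\Big(\frac{\e^{-\varepsilon p}-\e^{-\varepsilon k}}\varepsilon\Big)^2\nu_k+\sum_k\frac{Z_k\nu_k-R_k}{\varepsilon^2}.
\end{equation}
All terms on the right are non-negative. As $\varepsilon\to0$, the $k$-th terms of the last two sums converge, uniformly in $\nu$, to $(k-p)^2\nu_k$ and $\frac32\nu_k^2+3\nu_k\nu_{k-1}$, where $\nu_{-1}=0$. For a probability vector $\nu$ these limits add up to
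\[
Q_p(\nu)=\frac32+\sum_k(k-p)^2\nu_k-3\sum_{k\ge j+2}\nu_j\nu_k .
\]
Along maximisers, \eqref{scaled} stays bounded as $\varepsilon\to0$. By its first two terms, every coordinatewise limit point $\hat\nu$ of maximisers is a probability vector. By Fatou's lemma, $Q_p(\hat\nu)\le Q_p(\nu)$ for every finitely supported probability vector $\nu$. Write $\mathbf 1_k$ for the unit mass at $k$.

Let $p=1$. We have $(k-1)^2\ge3$ for $k\ge3$, so every probability vector satisfies
\[
Q_1(\nu)-Q_1(\mathbf 1_1)\ge\nu_0+\nu_2-3\nu_0\nu_2\ge\tfrac14(\nu_0+\nu_2).
\]
Hence $\hat\nu_0=0$.

Let $p=\frac53$. We have $(k-p)^2-\frac19\ge3$ for $k\ge4$, so every probability vector with $\nu_0=0$ satisfies
\[
Q_p(\nu)-Q_p(\mathbf 1_2)\ge\tfrac13(\nu_1+5\nu_3)-3\nu_1\nu_3\ge\tfrac13(\nu_1+5\nu_3)(\nu_1+\nu_3)-3\nu_1\nu_3\ge0 .
\]
On the other hand, $Q_p(t\mathbf 1_0+(1-t)\mathbf 1_2)-Q_p(\mathbf 1_2)=3t^2-t/3<0$ for $0<t<\frac19$. Hence $\hat\nu_0>0$.

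As $\varepsilon\to0$, the optimal first orders thus tend to $0$ at $x_2=2\e^{-\varepsilon}$ and stay bounded away from $0$ at $x_1=2\e^{-5\varepsilon/3}$. This proves the first claim for small $\varepsilon$. The second follows because the first order in \eqref{barrier} is non-decreasing in $x$, whatever the function $F$ and its domain of profiles.
\end{proof}

\end{document}
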